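# There and Back in Polynomial Time: Approximating Matrices with Arbitrary Sparse Factors from About $r+k+(rk)^{2/3}$ Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far an $m\times n$ matrix $M\approx WH$ can be compressed by a linear projection $M\mapsto MP^T$ if it must be reconstructed in polynomial time. Here $H$ has $r$ rows, each with at most $k$ non-zero entries whose positions and values are arbitrary. Let $\Phi=r+k+(rk)^{2/3}$. For every fixed $\delta>0$, we give a projection to $\Phi^{1+\delta}\,\mathrm{poly}(\log n,1/\varepsilon)$ dimensions and a polynomial-time decoder with squared Frobenius error at most $\|M-WH\|_F^2+\varepsilon\sigma^2$, where $\sigma$ is a known bound on $\|M\|_F$ and $\|W\|\|H\|_F$. The decoder returns a matrix rather than its factors. Under the planted sparse vector conjecture of Mao and Wein, no polynomial-time scheme achieves this guarantee with $\Phi^{1-\delta}$ dimensions for a small constant $\varepsilon$, however its projection is designed. Without a time limit, $O((r+k)\log n)$ dimensions suffice at constant accuracy.

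## 1 Introduction

How far can we project data with sparse factors and still get back efficiently? Sharan, Tai, Bailis and Valiant [1] proposed learning a sparse factorization $M=WH$ from the projected matrix $MP^T$. They showed that if the $r$ rows of $H$ are *random* $k$-sparse vectors, then about $(r+k)\log n$ dimensions preserve the factorization, in the sense that the projected factors are the sparsest factors of the projected matrix. This is a large saving. A row of $M$ can have $rk$ non-zero entries, so compressive sensing [2] applied to each row uses about $rk\log n$ measurements.

Their theorem concerns uniqueness. It supplies no efficient way to find the sparsest factorization, and it covers neither noise nor structured supports. We ask what dimension is needed when the factors are arbitrary, the data are noisy, and recovery must take polynomial time. Under a standard hardness conjecture, the answer is essentially
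$$\Phi=r+k+(rk)^{2/3}.$$

**The problem.** Write $\|\cdot\|$ for the operator norm, or the Euclidean norm of a vector. Let $\mathcal F_\sigma$ be the set of products $WH$, with $W\in\mathbb R^{m\times r}$ and $H\in\mathbb R^{r\times n}$, such that every row of $H$ is $k$-sparse and $\|W\|\|H\|_F\le\sigma$.

A *scheme of dimension $d$* consists of a random matrix $P\in\mathbb R^{d\times n}$ and a decoder. The decoder sees $MP^T$, $\sigma$ and the random choices that define $P$. The scheme is *$\varepsilon$-accurate* if, for every fixed $M$ with $\|M\|_F\le\sigma$, its output satisfies
$$\|M-\hat M\|_F^2\le\min_{M^*\in\mathcal F_\sigma}\|M-M^*\|_F^2+\varepsilon\sigma^2 \tag{1}$$
with probability at least $3/4$. It is *efficient* if sampling $P$ and decoding take time polynomial in $m$ and $n$.

For example, if $M=WH$ and $W$ has full column rank and condition number $\kappa$, we may take $\sigma=\kappa\|M\|_F$. Then (1) gives relative squared error $\varepsilon\kappa^2$.

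**Our contributions.** We prove three bounds.

- For every fixed $\delta>0$, there is an efficient $\varepsilon$-accurate scheme of dimension $\Phi^{1+\delta}\,\mathrm{poly}(\log n,1/\varepsilon)$ (Theorem 1). This is our main result, and it is unconditional.
- Under the planted sparse vector conjecture [3], no efficient $10^{-4}$-accurate scheme has dimension $\Phi^{1-\delta}$, when $m\ge2r$ and $n\ge\Phi$ are polynomial in $\Phi$ (Theorem 2). This holds for every design of $P$.
- Without a time limit, dimension $O((r+k)\varepsilon^{-4}\log n)$ suffices (Proposition 1).

When $k=r$, the statistical threshold is thus about $r$ and the conditional computational threshold is about $r^{4/3}$, while recovering each row separately uses about $r^2$. When $k\le\sqrt r$ or $k\ge r^2$, we have $\Phi=O(r+k)$, and our algorithm nearly attains the dimension in [1] for arbitrary sparse factors.

**Scope.** We approximate the product $WH$ and do not compute its factors. The error in (1) is additive. Corollary 1 removes all dependence on the conditioning of $W$ when the goal is the row space of a well-conditioned $H$ and the data are noiseless. The lower bound uses the tolerance to noise in (1).

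## 2 Related Work

**Sparse and Low-Rank Recovery.** The closest work is [1], from which we take the idea that a sparse projection keeps the factors sparse. Lee, Wu and Bresler [4] and Bahmani and Romberg [5] treat factors with a common support. In our setting that support can have size $rk$. Maly [6] allows different supports and gives guarantees for global minimizers of a non-convex objective, leaving tractable initialization open. The sketches of [7, 8] assume sparsity in both factors, whereas our $W$ may be dense.

**Dictionary Learning.** Spielman, Wang and Wright [9] recover random sparse factors from uncompressed data. Bhaskara and Tai [10] give worst-case approximations, also without compression. Dexter et al. [11] use sketches, with running time at least exponential in the dictionary size. Hazan and Ma [12] proposed replacing the dictionary by a convex relaxation and measuring only reconstruction error, and we adopt this viewpoint. Their encoder solves a convex program on the data. Ours must be a linear map chosen in advance.

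**Certifying Sparsity.** Mao and Wein [3] study the detection of a $k$-sparse vector in a random $r$-dimensional subspace of $\mathbb R^N$. Their threshold can be written as $N\approx(rk)^{2/3}$. Diakonikolas, Hopkins, Pensia and Tiegel [13] nearly reach this threshold with sum-of-squares certificates for subgaussian matrices. Those certificates do not apply to our data, which are arbitrary and do contain sparse vectors.

Several of our tools are borrowed. Applying Cauchy–Schwarz and then re-pairing tensor indices is a device from [14, 15]. The symmetry that permits it is the partial transpose constraint, as in [16]. Entrywise control of a Gram matrix comes from the relaxation of sparse PCA in [17]. Our hashing matrices are variants of those in [18, 19].

## 3 Our Approach

We scale so that $\sigma=1$ and work with $X=M^T$, so that projections act on the left. For a matrix $L$, we write $L_i$ for its $i$th row, viewed as a column vector. The symbol $\lesssim$ hides absolute constants.

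We reduce the dimension gradually, through a sequence of sparse projections. At each intermediate level we also record a small Gaussian projection. It is too small to reconstruct that level, but it lets us subtract the part in which rows are strongly correlated. The residual has bounded norm and is dominated by Gaussian noise, in a sense defined below. For such residuals, we show that the error from undoing a sparse projection is almost orthogonal to a convex relaxation of the sparse factorizations.

### 3.1 Choosing the projection matrix $P$

Fix a number of levels $T\ge2$. Table 1 lists the parameters. The absolute constants $C_0,C_1,C_2,C_3$ are chosen sufficiently large, in that order.

*Table 1: Parameters of the projection. Here $\lceil x\rceil_2$ is the least power of two that is at least $x$.*

| Parameter | Value |
|---|---|
| Logarithmic factor | $\lambda=\lceil C_1\log n\rceil$ |
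| Working width | $w=\lceil\lambda r/\varepsilon^2\rceil$ |
| Expected buckets per coordinate | $p=\lceil C_2T^2\lambda/\varepsilon^2\rceil_2$ |
| Compression ratio and bucket size | $g=\lceil(rk)^{2/(T-1)}\rceil_2$, $\;R=pg$ |
| Final dimension | $d_0=\lceil C_3R^{12}(2p)^T\Phi\rceil_2$ |
| Dimension at level $t$ | $N_t=d_0g^{T-t}$ for $t\ge1$, $\;N_0=\lceil\max(n,N_1)\rceil_2$ |
| Sparsity at level $t$ | $k_t=(2p)^tk$ |

We often use $\lambda,T\le p\le R$ and $\lambda\le w\le pr\le d_0$. If $w+Td_0\ge n$, we simply take $P=I$. Otherwise $N_0\le2n^5$, and we pad $X$ with zero rows to height $N_0$.

For $0\le t<T$, define $P_t\in\mathbb R^{N_{t+1}\times N_t}$ as follows. Split $[N_t]$ into consecutive groups of size $N_{t+1}/p$. For $t\ge1$ there are $R$ groups. For each *bucket* $b\in[N_{t+1}]$ and each group $s$, independently choose a uniform element $h(b,s)$ of that group and a uniform sign $\xi_{bs}$. Row $b$ of $P_t$ is
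$$p^{-1/2}\sum_s\xi_{bs}\,e_{h(b,s)}^T .$$
The number $c_i$ of buckets containing coordinate $i$ is binomial with mean $p$, and $\mathbb E P_t^TP_t=I$. Call $P_t$ *balanced* if $|c_i-p|\le\sqrt{p\lambda}$ for all $i$, which implies $c_i\le2p$. By Chernoff's bound, balance fails with probability at most $2N_te^{-\lambda/3}$.

Let $G_0\in\mathbb R^{w\times N_0}$ have independent $N(0,1/w)$ entries. For $1\le t<T$, let $G_t\in\mathbb R^{d_0\times N_t}$ have independent $N(0,1/d_0)$ entries. All these matrices are independent. The projection $P$ stacks the first $n$ columns of
$$G_0,\qquad G_tP_{t-1}\cdots P_0\quad(1\le t<T),\qquad P_{T-1}\cdots P_0 .$$
It has $w+Td_0$ rows.

### 3.2 The convex relaxations

**Flat matrices.** Put $\ell=C_0w/d_0$ and $\theta=C_0\sqrt{w\lambda}/d_0$. Call $L\in\mathbb R^{N\times w}$ *flat* if there are matrices $K$ and $\Lambda$ with
$$\begin{pmatrix}K&L\\L^T&\Lambda\end{pmatrix}\succeq0,\quad \operatorname{tr}\Lambda\le100,\quad K_{ii}\le\ell,\quad |K_{ij}|\le\theta\ \ (i\ne j),\quad \|K\|\le\frac{C_0N}{d_0}. \tag{2}$$
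The set $\mathcal L_N$ of flat matrices is convex and symmetric about zero.

**Relaxed supports.** Let $\mathcal Q(N,k')$ consist of the families $(Q_1,\dots,Q_N)$ of $w\times w$ matrices for which there is a block matrix $F=(F_{ij})_{0\le i,j\le N}\succeq0$ with
$$F_{00}=I,\qquad F_{0i}=F_{ii}=Q_i\ \ (i\ge1),\qquad F_{ij}=F_{ij}^T,\qquad \sum_iQ_i\preceq k'I. \tag{3}$$
Each individual block is required to be symmetric. A Schur complement gives $Q_i^2\preceq Q_i$, so $0\preceq Q_i\preceq I$. Informally, $Q_i$ describes the dictionary vectors used at coordinate $i$.

**Relaxed factorizations.** Let $\mathcal V_t$ consist of the matrices $V\in\mathbb R^{N_t\times w}$ for which there are $Q\in\mathcal Q(N_t,k_t)$ and numbers $\tau_i$ such that, for every $i$,
$$\begin{pmatrix}\tau_i&V_i^T\\V_i&Q_i\end{pmatrix}\succeq0,\qquad \sum_j\tau_j\le100, \tag{4}$$
$$\sum_{(b,s'):\,h(b,s')=i}\ \sum_{s\ne s'}Q_{h(b,s)}\preceq\lambda I. \tag{5}$$
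Here $h$ belongs to $P_t$. Constraint (5) expresses that each coordinate collides only a few times with the support of any one factor. Finally, let
$$\mathcal C=\{V\in\mathbb R^{N_0\times w}:\ P_{t-1}\cdots P_0V\in\mathcal V_t\text{ for all }0\le t<T\}.$$

### 3.3 Recovering the matrix

1. Let $B\in\mathbb R^{m\times w}$ consist of an orthonormal basis of the row space of $G_0X$, followed by zero columns. Define $X_0=XB$ and $X_{t+1}=P_tX_t$. Multiplying the measurements by $B$ gives $X_T$ and $G_tX_t$ for $1\le t<T$.
2. Set $Z_0=0$. For $1\le t<T$, let $Z_t$ minimize $\|Z\|_F$ subject to $G_t^TG_tX_t-Z\in\frac12\mathcal L_{N_t}$.
3. Set $Y_T=X_T$. For $t=T-1,\dots,0$, set $Y_t=Z_t+P_t^T(Y_{t+1}-P_tZ_t)$.
4. Let $\hat X$ minimize $\|Y_0-V\|_F$ over $V\in\mathcal C$. Output $B\hat X^T$ with the padding removed.

Steps 2 and 4 are semidefinite programs of size polynomial in $n$, and we analyze their exact solutions. The constraint systems are bounded and have explicit strictly feasible points with inverse-polynomial margin. For (2), take $L=0$ and small multiples of the identity. For (3)–(5), take $V=0$, $\tau_i=1/N_t$ and $F=\mathbb E[zz^T]\otimes I$, where $z_0=1$ and the other $z_i$ are independent Bernoulli variables of small mean. The ellipsoid method therefore finds feasible, nearly optimal solutions, which changes only constants below.

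## 4 Guarantees for our approach

### 4.1 Guarantees for efficient recovery

**Theorem 1.** *There is an absolute constant $C$ such that, for all $n\ge2$, $\varepsilon\in(0,1/2]$ and integers $T\ge2$, the scheme of Section 3 has dimension*
$$d\le\Phi\cdot(rk)^{24/(T-1)}\cdot\left(\frac{T\log n}{\varepsilon}\right)^{CT}.$$
*For every fixed $M$ with $\|M\|_F\le\sigma$, it satisfies (1) with probability at least $0.9$. Its running time is polynomial in $m$ and $n$, with an exponent independent of $T$ and $\varepsilon$.*

Since $rk\le\Phi^{3/2}$, taking $T=1+\lceil36/\delta\rceil$ gives the bound in the introduction.

*Proof.* The dimension bound follows from Table 1. Fix a minimizer $M^*=WH$ in (1), scaled so that $\|W\|\le1$ and $\|H\|_F\le1$. Put
$$X^*=(M^*)^T,\qquad S_0=H^T,\qquad S_{t+1}=P_tS_t,\qquad U=B^TW,$$
with $X^*$ and $S_0$ padded like $X$. Then $X_0^*:=X^*B=S_0U^T$ and $\|U\|\le1$.

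The proof has three parts. We show that the residuals $L_t=X_t-Z_t$ are flat for $t\ge1$, that $X_0^*\in\mathcal C$, and that $Y_0-X_0$ is almost orthogonal to all of $\mathcal C$. We begin with three lemmas whose proofs are in Appendix A.

**Lemma 1.** *With probability at least $0.99$,*
$$\|X(I-BB^T)\|_F^2\le\|(X-X^*)(I-BB^T)\|_F^2+\varepsilon/2.$$

**Lemma 2.** *Let $1\le t<T$ and fix $X_t$ with $\|X_t\|_F\le10$. With probability $1-O(N_t^2e^{-\lambda})$ over $G_t$, the matrix $L_t$ is flat and $\|L_t\|_F\le20$.*

**Lemma 3.** *Fix $S_t$ with $k_t$-sparse columns and $\|S_t\|_F\le10$, and fix $U$ with $\|U\|\le1$. The probability that $P_t$ is balanced and $S_tU^T\notin\mathcal V_t$ is at most $rN_te^{-\lambda}$.*

The next lemma is the core of the argument and the source of the term $(rk)^{2/3}$. It shows that no relaxed support can correlate randomly paired rows of a flat matrix.

**Lemma 4.** *Let $1\le t<T$ and $D=N_{t+1}$. Fix $L\in\mathcal L_{N_t}$ with $\|L\|_F\le20$, and two distinct groups $s,s'$. Then*
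$$\mathbb E\Big[\mathbf 1_{P_t\text{ balanced}}\sup_{Q\in\mathcal Q(D,k_{t+1})}\Big|\sum_{b=1}^D\xi_{bs}\xi_{bs'}\,L_{h(b,s)}^TQ_bL_{h(b,s')}\Big|\Big]\lesssim\left(\frac{R^3(2p)^T\Phi}{d_0}\right)^{1/2}.$$

*Proof.* Write $i_b=h(b,s)$ and $j_b=h(b,s')$. Condition on the indices $i_b$. We may assume that none occurs more than $2p$ times. Take $K,\Lambda$ as in (2), and set
$$\Lambda_+=\Lambda+L^TL+I/w,\qquad a_b=\xi_{bs}\xi_{bs'}\Lambda_+^{-1/2}L_{j_b}.$$
Then $\operatorname{tr}\Lambda_+\le501$, and the vectors $a_b$ are independent. Condition (2) gives $L_jL_j^T\preceq\ell\Lambda$ for each $j$. Also, $j_b$ is uniform on a set of size $D/p$. Hence
$$\|a_b\|^2\le\ell,\qquad \mathbb E\,a_ba_b^T\preceq(p/D)I. \tag{6}$$

Consider any $Q\in\mathcal Q(D,k_{t+1})$ with a matrix $F$ as in (3). Write $F=\sum_\alpha f^\alpha(f^\alpha)^T$, where $f^\alpha$ has blocks $f_0^\alpha,\dots,f_D^\alpha\in\mathbb R^w$. Put $\omega_b^\alpha=\langle f_b^\alpha,\Lambda_+^{1/2}a_b\rangle$. Since $Q_b=F_{0b}$, the sum in the lemma equals
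$$x=\sum_\alpha\sum_b\omega_b^\alpha\langle L_{i_b},f_0^\alpha\rangle .$$
Let $K'_{bc}=K_{i_bi_c}$. Positive semidefiniteness in (2) and Cauchy–Schwarz give
$$x^2\le\Big(\sum_\alpha(f_0^\alpha)^T\Lambda f_0^\alpha\Big)\Big(\sum_\alpha(\omega^\alpha)^TK'\omega^\alpha\Big)\le100\sum_\alpha(\omega^\alpha)^TK'\omega^\alpha, \tag{7}$$
where we used $F_{00}=I$.

Split $K'=K^\circ+\Gamma$, where $K^\circ$ keeps the entries with $i_b=i_c$. The matrix $K^\circ$ consists of constant diagonal blocks of size at most $2p$, so $0\preceq K^\circ\preceq2p\ell I$. When $P_t$ is balanced, its contribution to the last sum in (7) is at most
$$2p\ell\sum_bL_{j_b}^TQ_bL_{j_b}\le4p^2\ell\|L\|_F^2\lesssim p^3r/d_0. \tag{8}$$

The matrix $\Gamma$ has zero diagonal and entries bounded by $\theta$. Both $K'$ and $K^\circ$ have norm at most $2p\|K\|$, so $\|\Gamma\|\lesssim pN_t/d_0$. For $1\le b,c\le D$, put $F'_{bc}=\Lambda_+^{1/2}F_{bc}\Lambda_+^{1/2}$. Each of these blocks is symmetric, so we may exchange the two vectors in the contribution of $\Gamma$:
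$$\sum_{b,c}\Gamma_{bc}\,a_b^TF'_{bc}a_c=\sum_{b,c}\Gamma_{bc}\,a_c^TF'_{bc}a_b=\langle F',\Psi\rangle,\qquad\text{where }\Psi_{bc}=\Gamma_{bc}\,a_ca_b^T .$$
Since $F'\succeq0$ and $\operatorname{tr}F'\le501k_{t+1}$, this is at most $501k_{t+1}\|\Psi\|$. The block matrix $\Psi$ does not depend on $Q$. We bound its norm with the following lemma, proved in Appendix B.

**Lemma 5.** *Let $a_1,\dots,a_D\in\mathbb R^w$ be independent, with $\|a_b\|^2\le\ell$ and $\mathbb E\,a_ba_b^T\preceq\mu I$. Let $\Gamma$ be a fixed $D\times D$ matrix with zero diagonal and entries bounded by $\theta$ in absolute value. If $\lambda\ge\max(1,\ln(Dw))$, then the block matrix $\Psi_{bc}=\Gamma_{bc}a_ca_b^T$ satisfies*
$$\mathbb E\|\Psi\|\lesssim\mu\|\Gamma\|+\lambda\theta\sqrt{\ell(D\mu+\ell)}.$$

By (6) we may take $\mu=p/D$. Using $N_t/D=R/p$ and $\ell\lesssim1$, we obtain
$$\mathbb E\|\Psi\|\lesssim\frac{pR}{d_0}+\frac{\lambda^{3/2}p^{1/2}w}{d_0^{3/2}}\le\frac{pR}{d_0}+\frac{p^3r}{d_0^{3/2}}.$$
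Combining this with (7), (8) and $k_{t+1}\le(2p)^Tk$ gives
$$\mathbb E\big[\mathbf 1_{P_t\text{ balanced}}\sup_Qx^2\big]\lesssim R^3(2p)^T\left(\frac{r+k}{d_0}+\frac{rk}{d_0^{3/2}}\right)\le\frac{R^3(2p)^T\Phi}{d_0}.$$
The last step uses $d_0\ge(rk)^{2/3}$. Jensen's inequality finishes the proof of Lemma 4. □

We can now bound the error created at one level.

**Lemma 6.** *Let $0\le t<T$. Fix $L\in\mathbb R^{N_t\times w}$ with $\|L\|_F\le20$, and assume that $L$ is flat if $t\ge1$. Except with probability $1/(100T)$, either $P_t$ is unbalanced or*
$$\sup_{V\in\mathcal V_t}\big|\langle V,(P_t^TP_t-I)L\rangle\big|\le500\sqrt{\lambda/p}.$$

*Proof.* Suppose that $P_t$ is balanced, and take $V\in\mathcal V_t$ with corresponding $Q$ and $\tau$. Put $y_{bs}=\sum_{s'\ne s}\xi_{bs'}L_{h(b,s')}$. Then
$$\langle V,(P_t^TP_t-I)L\rangle=\sum_i\Big(\frac{c_i}p-1\Big)\langle V_i,L_i\rangle+\frac1p\sum_{b,s}\xi_{bs}\langle V_{h(b,s)},y_{bs}\rangle .$$
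By (4), $\langle V_i,y\rangle^2\le\tau_i\,y^TQ_iy$ for every $y$. In particular $\|V\|_F\le10$, so the first term is at most $200\sqrt{\lambda/p}$ in absolute value. By Cauchy–Schwarz and $\sum_ic_i\tau_i\le200p$, the second is at most
$$\Big(\frac{200}p\sum_{b,s}y_{bs}^TQ_{h(b,s)}y_{bs}\Big)^{1/2}$$
in absolute value.

Expand both copies of $y_{bs}$. By (5), the terms that use the same group twice sum to at most $\lambda\|L\|_F^2\le400\lambda$. The other terms sum to
$$\Delta(Q)=\sum_{s,s',s''\text{ distinct}}\ \sum_b\xi_{bs'}\xi_{bs''}\,L_{h(b,s')}^TQ_{h(b,s)}L_{h(b,s'')}.$$
Let $\Delta=\mathbf 1_{P_t\text{ balanced}}\sup_{Q\in\mathcal Q(N_t,k_t)}|\Delta(Q)|$. The claimed bound holds whenever $\Delta\le1$. By Markov's inequality, it suffices to prove $\mathbb E\Delta\le1/(100T)$.

*Case $t\ge1$.* For each $s$, the family $(Q_{h(b,s)})_b$ lies in $\mathcal Q(N_{t+1},k_{t+1})$. To see this, repeat the corresponding block rows and columns of $F$, and recall that each index occurs at most $2p$ times. Applying Lemma 4 to each of the at most $R^3$ triples gives
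$$\mathbb E\Delta\lesssim R^3\left(\frac{R^3(2p)^T\Phi}{d_0}\right)^{1/2}\le C_3^{-1/2}R^{-3/2}.$$

*Case $t=0$.* Here $N_1$ is large enough for a second-moment bound. Put $u_{bs}=\xi_{bs}L_{h(b,s)}$ and $A_b=\sum_{s'\ne s''}u_{bs'}u_{bs''}^T$. Then
$$\Delta(Q)=\sum_{b,s}\langle Q_{h(b,s)},A_{bs}\rangle,\qquad A_{bs}=A_b-u_{bs}y_{bs}^T-y_{bs}u_{bs}^T .$$
The vectors $u_{bs}$ are independent and centered, and $\sum_s\mathbb E\|u_{bs}\|^2=p\|L\|_F^2/N_1=:\nu$. It follows that
$$\mathbb E\|A_b\|_F^2\le2\nu^2,\qquad \sum_s\mathbb E\|u_{bs}\|^2\|y_{bs}\|^2\le\nu^2 .$$
Hence $\mathbb E\max_{b,s}\|A_{bs}\|_F^2\le12N_1\nu^2\lesssim p^2/N_1$. Balance gives $\sum_{b,s}\operatorname{tr}Q_{h(b,s)}\le2pkw$. Since $N_1\ge d_0(rk)^2$,
$$\mathbb E\Delta\lesssim\frac{p^2kw}{\sqrt{N_1}}\le\frac{p^3}{\sqrt{d_0}}\le C_3^{-1/2}R^{-3}.$$

In both cases $\mathbb E\Delta\le1/(100T)$ for large $C_3$, because $R\ge T$. □

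We now complete the proof of Theorem 1. The sequences $\|X_t\|_F^2$ and $\|S_t\|_F^2$ are non-negative martingales starting at values at most $1$. By the maximal inequality, both stay at most $100$ with probability at least $0.98$. If $P_0,\dots,P_{t-1}$ are balanced, then the columns of $S_t$ are $k_t$-sparse.

The matrix $X_t$ is independent of $G_t$ for $t\ge1$, and $(L_t,S_t,U)$ is independent of $P_t$. We may therefore apply Lemmas 2, 3 and 6 at each level, conditionally on the earlier choices. The failure probabilities that are exponentially small in $\lambda$ total at most $0.01$ for large $C_1$. So with probability at least $0.9$, every $P_t$ is balanced, $X_0^*\in\mathcal C$, and the bounds of Lemmas 1 and 6 hold, the latter with $L=L_t$ at every level.

Step 3 of the decoder gives the identity
$$Y_t-X_t=P_t^T(Y_{t+1}-X_{t+1})+(P_t^TP_t-I)L_t .$$
As $Y_T=X_T$, every $V\in\mathcal C$ satisfies
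$$|\langle V,Y_0-X_0\rangle|=\Big|\sum_{t=0}^{T-1}\langle P_{t-1}\cdots P_0V,(P_t^TP_t-I)L_t\rangle\Big|\le500T\sqrt{\lambda/p}\le\varepsilon/8 .$$
Expanding $\|Y_0-\hat X\|_F^2\le\|Y_0-X_0^*\|_F^2$ around $X_0$ now yields
$$\|X_0-\hat X\|_F^2\le\|X_0-X_0^*\|_F^2+2\langle\hat X-X_0^*,Y_0-X_0\rangle\le\|(X-X^*)B\|_F^2+\varepsilon/2. \tag{9}$$
Finally,
$$\|X-\hat XB^T\|_F^2\le\|X(I-BB^T)\|_F^2+\|X_0-\hat X\|_F^2\le\|X-X^*\|_F^2+\varepsilon$$
by Lemma 1 and (9). □

### 4.2 Guarantees for the row space

The uniqueness theorem of [1] asks only that $W$ have full column rank. We can match this assumption on $W$ when the goal is to approximate the span of the sparse factors.

**Corollary 1.** *Let $M=WH$ have rank $r$, where $H$ has $k$-sparse rows and condition number at most a known $\kappa$. For every fixed $\delta>0$, a projection to $\Phi^{1+\delta}\,\mathrm{poly}(\log n,\kappa,1/\varepsilon)$ dimensions suffices to compute, in polynomial time and with probability at least $0.8$, an orthogonal projector $\hat\Pi$ of rank at most $r$ with*
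$$\|(I-\hat\Pi)\Pi\|_F^2\le\varepsilon r,$$
*where $\Pi$ projects onto the row space of $H$.*

*Proof.* Append an independent Gaussian matrix $G$ with $O(r)$ rows to $P$. With probability at least $0.9$, it preserves norms on the column space of $X=M^T$ within a factor of two. Choose $A\in\mathbb R^{m\times r}$ so that $GXA$ has orthonormal columns. Then the singular values of $XA=H^T(W^TA)$ lie in $[1/2,2]$.

Both $\|XA\|_F$ and $\|W^TA\|\|H\|_F$ are therefore at most $2\kappa\sqrt r$. Apply Theorem 1 to $A^TM$ with this scale and accuracy $\varepsilon/(16\kappa^2)$. We obtain $\hat X\in\mathbb R^{n\times r}$ with $\|XA-\hat X\|_F^2\le\varepsilon r/4$. If $\hat\Pi$ projects onto its column space, then
$$\|(I-\hat\Pi)\Pi\|_F\le2\|(I-\hat\Pi)XA\|_F\le2\|XA-\hat X\|_F .\qquad\square$$

### 4.3 Lower bounds for all projections

If running time is ignored, the term $(rk)^{2/3}$ is unnecessary. We prove the following in Appendix C.

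**Proposition 1.** *There is an $\varepsilon$-accurate scheme, not necessarily efficient, of dimension $O((r+k)\varepsilon^{-4}\log n)$.*

To show that efficient schemes need the extra term, we use the detection problem of Mao and Wein [3, Problem 1.6]. The input is an $N\times q$ matrix drawn from one of two distributions.

- *Null:* the entries are independent standard Gaussians.
- *Planted:* the matrix is $[v,G]O_0$. The entries of $v$ are independently $N(0,1/\rho)$ with probability $\rho$ and zero otherwise. The matrix $G$ is standard Gaussian and $O_0$ is a uniformly random orthogonal matrix. All three are independent.

They prove that low-degree polynomial tests fail once $q\rho$ exceeds $\sqrt N$ by a polylogarithmic factor, and conjecture that all polynomial-time tests do. We need only a polynomial gap. As usual, the test may depend on the sequence of parameters.

**Conjecture 1 (planted sparse vector [3]).** *Fix $\gamma>0$. Along any sequence with $N\to\infty$, $q\le N$ and $q\rho\ge N^{1/2+\gamma}$, no polynomial-time test distinguishes the two distributions with error probability tending to zero.*

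**Theorem 2.** *Let $\varepsilon_0=10^{-4}$, $m\ge2r$ and $n\ge\Phi$.*

*(a) Every $\varepsilon_0$-accurate scheme has dimension $d>\max(r,k)/10$.*

*(b) Assume Conjecture 1 and fix $\delta>0$. Along any sequence with $\Phi\to\infty$ and $m,n\le\Phi^{O(1)}$, there is no efficient $\varepsilon_0$-accurate scheme of dimension $d\le\Phi^{1-\delta}$.*

*Proof.* Part (a) is a symmetry argument, given in Appendix C. For Part (b), we hide the planted vector among $r-1$ sparse vectors of our own. The decoder must reconstruct most of these $r$ vectors, and it cannot tell which one was planted. In contrast, it has too few measurements to reconstruct any Gaussian direction.

*Parameters.* Suppose such a scheme exists, with $\delta<1/2$ without loss of generality. Part (a) gives $r,k\le10\Phi^{1-\delta}$. For large $\Phi$, it follows that $(rk)^{2/3}\ge\Phi/2$ and $r,k\ge\sqrt\Phi$. Set
$$N=\lceil\Phi^{1-\delta/2}\rceil,\qquad q=\lfloor\varepsilon_0r\rfloor,\qquad \rho=\frac k{2N},\qquad N'=N\lceil\log N\rceil .$$
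Then $d+q+k=o(N)$ and $q\rho\gtrsim\Phi^{(1+\delta)/2}$. Conjecture 1 therefore applies to $N'\times q$ instances, with $\gamma=\delta/4$.

*The test.* Split an instance into $\lceil\log N\rceil$ batches of $N$ rows. Multiply each batch by $N^{-1/2}$ and, on the right, by a fresh uniformly random orthogonal matrix. Under either distribution, the batches are now independent scaled instances with $N$ rows.

For a batch $A$, draw independent sparse vectors $v_2,\dots,v_r$ from the scaled distribution of $v$. Draw a uniformly random orthogonal matrix $O$ of order $q+r-1$, and form
$$X=[A,v_2,\dots,v_r]\,O .$$
Run the scheme, with fresh randomness and $\sigma^2=4r$, on $X^T$ padded with zeros to size $m\times n$. Let $\hat X$ be the resulting estimate of $X$, and let $\hat A$ be the first $q$ columns of $\hat XO^T$. Answer "planted" if some batch has $\sigma_{\min}(A-\hat A)\le0.1$.

*Null case.* Let $P'$ be the first $N$ columns of $P$. Condition on $P'A$ and on all randomness other than $A$. This fixes $\hat A$, while the component of $A$ in $\ker P'$ remains Gaussian. Let $\Pi$ project onto the vectors in $\ker P'$ that are orthogonal to the columns of $\hat A$. Its rank is at least $N-d-q=(1-o(1))N$. By (10) in Appendix A,
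$$\sigma_{\min}(A-\hat A)\ge\sigma_{\min}(\Pi A)\ge1/2$$
except with probability $e^{-\Omega(N)}$. The test therefore errs with probability $o(1)$.

*Planted case.* Write $A=[v_1,G]O_0$, with the scaling included. Then $X=[v_1,G,v_2,\dots,v_r]O'$, where $O'$ is uniformly random and independent of $G$ and the $v_i$. Let $u_i$ be the row of $O'$ that multiplies $v_i$.

With probability $1-o(1)$, every $v_i$ is $k$-sparse, $\sum_i\|v_i\|^2\le2r$ and $\|G\|_F^2\le2q$. In that case $\|X\|_F\le\sigma$ and $\sum_iu_iv_i^T\in\mathcal F_\sigma$, after padding. By (1), the event
$$\mathcal E=\{\|X-\hat X\|_F^2\le6\varepsilon_0r\}$$
has probability at least $3/4-o(1)$.

Permuting the pairs $(v_i,u_i)$ changes neither $X$ nor their joint distribution with the other variables. The $u_i$ are orthonormal, so
$$\mathbb E\big[\mathbf 1_{\mathcal E}\|(X-\hat X)u_1\|^2\big]=\frac1r\,\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_i\|(X-\hat X)u_i\|^2\Big]\le6\varepsilon_0 .$$
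By Markov's inequality, $\|(X-\hat X)u_1\|\le0.1$ with probability at least $3/4-0.06-o(1)\ge1/2$. Since $(X-\hat X)u_1=(A-\hat A)O_0^Te_1$, this implies $\sigma_{\min}(A-\hat A)\le0.1$. Some batch has this property with probability $1-o(1)$, contradicting Conjecture 1. □

## 5 Conclusion

We showed that a matrix with arbitrary sparse factors can be reconstructed in polynomial time, to the additive accuracy in (1), from slightly more than $r+k+(rk)^{2/3}$ projections. Under the planted sparse vector conjecture, no design of the projection improves this by a polynomial factor. It remains open whether the overhead $\Phi^\delta$ can be made polylogarithmic, and whether the lower bound persists for exactly factorizable inputs. Our semidefinite programs are large, so a practical decoder would also be valuable.

## A Additional proofs for Section 4.1

We use the following bound [20, Corollary 5.35]. If $G$ is an $a\times b$ standard Gaussian matrix with $a\ge b$, then with probability at least $1-2e^{-u^2/2}$,
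$$\sqrt a-\sqrt b-u\le\sigma_{\min}(G)\le\|G\|\le\sqrt a+\sqrt b+u. \tag{10}$$

### A.1 Proof of Lemma 1

Let $E=X^TX-X^TG_0^TG_0X$. A Gaussian fourth-moment calculation gives
$$\mathbb E\|E\|_F^2=\frac{\|X\|_F^4+\|X^TX\|_F^2}{w}\le\frac2w .$$
Thus $\|E\|_F^2\le200/w$ with probability at least $0.99$. Put $X_\perp=X(I-BB^T)$. Since $G_0X_\perp=0$,
$$X_\perp^TX_\perp=(I-BB^T)E(I-BB^T).$$
The squares of the top $r$ singular values of $X_\perp$ therefore sum to at most $\sqrt r\|E\|_F\le\varepsilon/2$. The matrix $X^*(I-BB^T)$ has rank at most $r$, so the Eckart–Young theorem gives the claim. □

### A.2 Proof of Lemma 2

Write $G=G_t$ and $N=N_t$. Put $\Lambda=X_t^TX_t$, so that $\operatorname{tr}\Lambda\le100$. Write $X_t=O\Lambda^{1/2}$, where $O\in\mathbb R^{N\times w}$ has orthonormal columns.

The Gaussian matrix $A=GO$ is independent of $G(I-OO^T)$. We may therefore represent $G=AO^T+G'(I-OO^T)$, where $G'$ is distributed as $G$ and is independent of $A$. Write $A=A_0J$, where $J=(A^TA)^{1/2}$ and $A_0$ has orthonormal columns. Then $\Omega=G'^TA_0\in\mathbb R^{N\times w}$ has independent $N(0,1/d_0)$ entries, and
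$$G^TGX_t-X_t=E\Lambda^{1/2},\qquad E=\Omega J+O\,(J^2-I-O^T\Omega J).$$

Recall that $\lambda\le w\le d_0\le N$. By (10), Bernstein's inequality and a union bound, the following hold with probability $1-O(N^2e^{-\lambda})$:
$$\|J^2-I\|+\|O^T\Omega\|\lesssim\sqrt{w/d_0},\qquad \|\Omega\|^2\lesssim N/d_0,$$
$$\|\Omega_i\|^2\lesssim w/d_0,\qquad |\langle\Omega_i,\Omega_j\rangle|\lesssim\sqrt{w\lambda}/d_0\quad\text{for all }i\ne j.$$
For an absolute constant $C'$, it follows that
$$4EE^T\preceq K:=C'\big(\Omega\Omega^T+(w/d_0)I\big). \tag{11}$$
For large $C_0$, this $K$ satisfies the bounds in (2). Moreover,
$$\begin{pmatrix}K&2E\Lambda^{1/2}\\2\Lambda^{1/2}E^T&\Lambda\end{pmatrix}\succeq\begin{pmatrix}2E\\\Lambda^{1/2}\end{pmatrix}\begin{pmatrix}2E\\\Lambda^{1/2}\end{pmatrix}^T\succeq0 .$$
Hence $G^TGX_t-X_t\in\frac12\mathcal L_N$.

So $X_t$ is feasible in Step 2, which gives $\|Z_t\|_F\le10$ and $\|L_t\|_F\le20$. Finally,
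$$L_t=(G^TGX_t-Z_t)-(G^TGX_t-X_t)$$
is a difference of two members of $\frac12\mathcal L_N$. It is flat because $\mathcal L_N$ is convex and symmetric. □

### A.3 Proof of Lemma 3

Let $u_1,\dots,u_r$ be the columns of $U$, so that $\sum_au_au_a^T\preceq I$. Let $z_{ia}$ indicate that $(S_t)_{ia}\ne0$, and put $z_{0a}=1$. Define
$$F_{ij}=\sum_az_{ia}z_{ja}\,u_au_a^T,$$
and then increase $F_{00}$ to $I$. This matrix is positive semidefinite and satisfies (3) with $k'=k_t$ and $Q_i=\sum_az_{ia}u_au_a^T$.

Let $V=S_tU^T$ and $\tau_i=\|(S_t)_i\|^2$. Cauchy–Schwarz gives $\langle V_i,y\rangle^2\le\tau_i\,y^TQ_iy$ for all $y$, which proves (4).

The left side of (5) equals $\sum_an_{ia}u_au_a^T$, where
$$n_{ia}=\sum_{(b,s'):\,h(b,s')=i}\ \sum_{s\ne s'}z_{h(b,s),a}.$$
Condition on the choices in the group containing $i$, and suppose that $c_i\le2p$. Then $n_{ia}$ is a sum of independent indicators, with mean at most $2p\cdot k_tp/N_{t+1}\le1$. By Chernoff's bound, it exceeds $\lambda$ with probability at most $(e/\lambda)^\lambda\le e^{-\lambda}$. A union bound over $i$ and $a$ completes the proof. □

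## B Proof of the spectral bound: Lemma 5

We use the matrix Chernoff inequality [21, Theorem 5.1.1]. If $Y_i$ are independent positive semidefinite matrices of order $n'$ with $\|Y_i\|\le\tau$, then
$$\mathbb E\Big\|\sum_iY_i\Big\|\le2\Big\|\sum_i\mathbb EY_i\Big\|+\tau\ln n'. \tag{12}$$

For $\mathcal I\subseteq[D]$, let $\Psi^{\mathcal I}$ keep only the blocks with $b\in\mathcal I$ and $c\notin\mathcal I$. Since $\Gamma$ has zero diagonal, $\Psi=4\,\mathbb E_{\mathcal I}\Psi^{\mathcal I}$ for a uniformly random subset $\mathcal I$. It therefore suffices to bound $\mathbb E\|\Psi^{\mathcal I}\|$ for a fixed subset. Below, $b$ ranges over $\mathcal I$ and $c,c'$ range over its complement.

Let $\gamma_c=(\Gamma_{bc})_{b\in\mathcal I}$, and define
$$\alpha=\Big\|\sum_ca_ca_c^T\Big\|,\qquad \beta=\Big\|\sum_c\gamma_c\gamma_c^T\otimes a_ca_c^T\Big\| .$$
We have $\|\gamma_c\|^2\le D\theta^2$ and $\|\sum_c\gamma_c\gamma_c^T\|\le\|\Gamma\|^2$. Thus (12) gives
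$$\mathbb E\alpha\le2D\mu+\ell\lambda,\qquad \mathbb E\beta\le2\mu\|\Gamma\|^2+D\theta^2\ell\lambda. \tag{13}$$

Now condition on the vectors $a_c$. The block rows $\Psi_b=[\Gamma_{bc}a_ca_b^T]_c$ are independent, and
$$\|\Psi_b\|^2=\|a_b\|^2\Big\|\sum_c\Gamma_{bc}^2a_ca_c^T\Big\|\le\ell\theta^2\alpha .$$
Also $\Psi_b^T\Psi_b=E_b\otimes a_ba_b^T$, where $E_b=(\Gamma_{bc}\Gamma_{bc'}\langle a_c,a_{c'}\rangle)_{c,c'}\succeq0$. Therefore
$$\sum_b\mathbb E\,\Psi_b^T\Psi_b\preceq\mu\Big(\sum_bE_b\Big)\otimes I .$$
The matrix $\sum_bE_b$ is the Gram matrix of the vectors $\gamma_c\otimes a_c$, so its norm is $\beta$. Apply (12) to the matrices $\Psi_b^T\Psi_b$, and then average over the $a_c$ using (13):
$$\mathbb E\|\Psi^{\mathcal I}\|^2\le2\mu\,\mathbb E\beta+\lambda\ell\theta^2\,\mathbb E\alpha\le4\mu^2\|\Gamma\|^2+4\lambda\theta^2\ell D\mu+\lambda^2\theta^2\ell^2 .$$
Taking square roots proves the lemma. □

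## C Additional proofs for Section 4.3

### C.1 Proof of Proposition 1

Use $G_0$ as before, together with one Gaussian matrix $G$ that has $d_1=\lceil C(w+k\lambda)/\varepsilon^2\rceil$ rows and entries of variance $1/d_1$. If $d_1\ge n$, use the identity instead. Compute $B$ as in Step 1 and put $Y=G^TGX_0$. Let $\hat X$ be the matrix nearest to $Y$ among all products $SU^T$ in which $S$ has $r$ columns, each $k$-sparse, $\|S\|_F\le1$ and $\|U\|\le1$.

The argument of Appendix A.2 gives $Y-X_0=E\Lambda^{1/2}$, where $\operatorname{tr}\Lambda\le1$ and (11) holds with $d_1$ in place of $d_0$. By (10) and a union bound over supports, with high probability every $k$-row submatrix of $\Omega$ has squared norm $O((w+k\lambda)/d_1)$. If $s_a$ and $u_a$ are the columns of any admissible $S$ and $U$, then
$$|\langle SU^T,Y-X_0\rangle|\le\Big(\sum_as_a^TKs_a\Big)^{1/2}\Big(\sum_au_a^T\Lambda u_a\Big)^{1/2}\lesssim\sqrt{\frac{w+k\lambda}{d_1}} .$$
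This is at most $\varepsilon/8$ for large $C$. The calculation in (9) and Lemma 1 now give (1). □

### C.2 Proof of Part (a) of Theorem 2

For $s\in\{r,k\}$, we draw $M\in\mathcal F_1$ supported on its first $s$ columns.

- For $s=r$, its only non-zero block is $O/\sqrt r$, where $O$ is a uniformly random $r\times r$ orthogonal matrix.
- For $s=k$, its only non-zero row is a uniformly random unit vector in $\mathbb R^k$.

In both cases $\|M\|_F=1$, and the distribution is invariant under right multiplication by orthogonal maps of $\mathbb R^s$.

Suppose that $d\le s/10$, and condition on the randomness of the scheme. Let $\Pi$ project onto the kernel of $P$ restricted to $\mathbb R^s$. Then $\mathbb E\|M(I-\Pi)\|_F^2\le1/10$, so $\|M\Pi\|_F^2\ge1/2$ with probability at least $0.8$.

The reflection $M\mapsto M(I-2\Pi)$ preserves this event, the distribution of $M$, and the measurements. On this event it moves $M$ by at least $\sqrt2$ in Frobenius norm. The decoder's output is therefore within $\sqrt{\varepsilon_0}$ of at most one of the two matrices. The scheme fails with probability at least $0.4$, a contradiction. □
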